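# MINMAX DESCENT BOUNDS BASED ON SEPARABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Second-order optimizers choose their steps from local models of the loss, so their guarantees depend on how far the loss can stray from those models. Anonymous (2026) bounds this error with one Lipschitz parameter per Hessian eigenvalue, derives the minmax step ELMO, and estimates the regret of every other step. We give a one-page proof of this result. The main observation is that its hypotheses force the loss to be a sum of univariate functions. The descent bounds then follow by comparing second derivatives on the real line, and the remaining claims follow from one substitution. No eigenvector perturbation estimate is needed, and convex and concave directions are treated together. The proof also removes a dimension-dependent term from the original bounds.

## 1 INTRODUCTION

Training a model with curvature information means trusting the Hessian at one point to describe the loss at another. Cubic regularization limits this trust with a single constant for all directions (Griewank, 1981; Nesterov & Polyak, 2006). Anonymous (2026), henceforth "the source", assigns a constant to each eigendirection instead. Its main result is that its algorithm ELMO is minmax-optimal up to third order. This result has three components:

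- The loss lies between two separable cubic envelopes (its Lemma 3.1).
- ELMO minimizes the upper envelope (its equation 7).
- The regret of any other step is governed by its relative distance from ELMO's step (its Theorem C.1).

The original proof first controls the rotation of the Hessian eigenvectors, and then spends several pages on quotients of radicals. Is either computation necessary? We show that both can be avoided.

**Our contributions**

1. We show that the source's assumptions make the loss exactly separable in a fixed orthonormal basis (Lemma 3.1).
2. We deduce the descent bounds with the assumed Lipschitz parameters themselves. The source's sharper proof enlarges each parameter by a term proportional to $\sqrt n$.
3. We obtain the optimality of ELMO's step and both regret estimates, with explicit constants, from a single substitution (Theorem 3.2).

Appendix A contains the complete proofs. Appendix B shows why certain stronger readings of the original statements cannot hold.

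## 2 BACKGROUND AND NOTATION

We work under the source's two assumptions.

**Assumption 1.** *The loss $f:\mathbb R^n\to\mathbb R$ is twice differentiable, and its Hessian satisfies $\|\mathcal H(\theta)\|_2\le L_\sigma$ for all $\theta$.*

**Assumption 2** (Eigenspace Lipschitz continuity)**.** *At each $\theta$, let $\lambda_1(\theta)\le\dots\le\lambda_n(\theta)$ be the eigenvalues of $\mathcal H(\theta)$, with orthonormal eigenvectors $V(\theta)=[v_1(\theta)\cdots v_n(\theta)]$. There are positive numbers $\bar L^i(\theta)$ and $L_R(\theta)$ such that, for all $\varphi\in\mathbb R^n$ and all $i$,*

$$|\lambda_i(\varphi)-\lambda_i(\theta)|\le \bar L^i(\theta)\,\big|(\varphi-\theta)^\top v_i(\theta)\big| \tag{1}$$

*and $\|V(\varphi)-V(\theta)\|_2\le L_R(\theta)\|\varphi-\theta\|_2$.*

The source also bounds these parameters uniformly, which we do not need. We use the condition on $V$ only because, together with equation 1, it makes $\mathcal H$ continuous.

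**Notation 1.** Fix the current iterate $\theta$, and abbreviate $\lambda_i=\lambda_i(\theta)$ and $L_i=\bar L^i(\theta)$. Take $v_i=\pm v_i(\theta)$, with the sign chosen so that $g_i\triangleq-\nabla f(\theta)^\top v_i\ge0$. A step with coordinates $x\in\mathbb R^n$ changes the loss by

$$F(x)\triangleq f\Big(\theta+\sum_i x_iv_i\Big)-f(\theta).$$

**Notation 2.** The upper envelope, the lower envelope and ELMO's step in direction $i$ are

$$M_i(z)\triangleq-g_iz+\frac{\lambda_i}2z^2+\frac{L_i}6|z|^3,\qquad m_i(z)\triangleq-g_iz+\frac{\lambda_i}2z^2-\frac{L_i}6|z|^3,$$

$$s_i\triangleq\frac{\sqrt{\lambda_i^2+2L_ig_i}-\lambda_i}{L_i}\ \ge 0 .$$

### 2.1 RELATED WORK

**Cubic descent bounds** The source proves its descent bounds twice. The first proof combines the Taylor estimate of Nesterov & Polyak (2006, Lemma 1) with a comparison of norms, and yields one dimension-dependent constant for all directions. It requires a Lipschitz Hessian, which the source derives from Assumptions 1 and 2 by a matrix perturbation argument. The second proof splits the Taylor remainder into a spectral part and a rotational part, and yields the constants $L_i+2\sqrt n\,L_RL_\sigma$. Our argument needs no perturbation estimate or norm comparison, and yields $L_i$.

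**Minimizing cubic models** Separable cubic models were studied by Martínez & Raydan (2015; 2017). For a common cubic coefficient, the closed form of $s_i$ appears in Ranganath et al. (2025). Carmon & Duchi (2016, Section 2.1) give an exact formula for the suboptimality of a cubic-regularized quadratic, and our equation 4 is its one-dimensional case. Their formula concerns the upper model only. It does not address the lower envelope or relate either envelope to the loss.

**Rigidity of entire functions** Applying Liouville's theorem to second derivatives is the classical way to show that a function with constant Laplacian and bounded Hessian is quadratic; see, for instance, Qiu et al. (2026, Lemma 6.1). Our hyperplane argument is modelled on the familiar fact that characteristics of Burgers' equation carrying different values cannot cross in a classical solution. We know of no earlier use of these ideas for eigenspace descent bounds, and no earlier statement of Lemma 3.1.

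## 3 A ONE-DIMENSIONAL VIEW OF THE MINMAX STEP

### 3.1 SEPARABILITY OF THE LOSS

The right-hand side of equation 1 vanishes on a whole hyperplane through $\theta$, so the $i$-th eigenvalue is constant there. Hyperplanes carrying different values cannot meet and must therefore be parallel. Hence each eigenvalue depends on one coordinate only, and taking the trace transfers this structure to the loss.

**Lemma 3.1** (Separability)**.** *Under Assumptions 1 and 2, $F(x)=\sum_iF_i(x_i)$ for functions $F_i\in C^2(\mathbb R)$ satisfying*

$$F_i(0)=0,\qquad F_i'(0)=-g_i,\qquad |F_i''(z)-\lambda_i|\le L_i|z|\quad\text{for all }z\in\mathbb R .$$

### 3.2 DESCENT BOUNDS AND REGRET

We can now compare steps one direction at a time.

**Notation 3.** Fix a direction with $s_i>0$ and drop its index. Write an arbitrary step in this direction as $z=(1+\delta)s$, so that $\delta$ is the source's $\Delta\Delta^i\theta_t'$. Set

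$$R\triangleq\frac{M(z)-M(s)}{|M(s)|},\qquad r\triangleq\frac{m(s)-m(z)}{|m(s)|},\qquad w\triangleq\frac{Ls^2}{6g+5Ls^2}\in\Big(0,\frac15\Big].$$

**Theorem 3.2** (Minmax optimality and regret)**.** *Let $f$ satisfy Assumptions 1 and 2.*

*(i) For every $x\in\mathbb R^n$,*

$$\sum_i m_i(x_i)\le F(x)\le\sum_iM_i(x_i).$$

*(ii) Each $s_i$ minimizes $M_i$ over $\mathbb R$, and $|m_i(s_i)|\le5|M_i(s_i)|$.*

*Moreover, in each direction with $s>0$:*

*(iii) If $M(z)\le0$, then $R\le4\delta^2$. If $z\ge0$, then $R\ge\delta^2$.*

*(iv) If $z\ge0$, then*

$$r=12w\,\delta+(14w-1)\,\delta^2+2w\,\delta^3 .$$

*If $\lambda>0$, then $w\le Lg/(6\lambda^2)$.*

**Minmax optimality** The function $\sum_iM_i(x_i)$ has the same value, gradient and Hessian at the origin as $F$. It is therefore the worst loss consistent with these observations and with the third-order bounds in (i). By (ii), ELMO minimizes it, which is the source's minmax claim. The factor 5 in (ii) is the source's Lemma D.2.

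**Regret of arbitrary optimizers** For steps with $M(z)\le0$, the source's Theorem C.1 reads

$$|M(z)|=\Theta(1+\delta^2)\,|M(s)|,\qquad |m(z)|=\Theta(1+|\delta|^p)\,|m(s)|. \tag{2}$$

The two factors equal $1-R$ and $1+r$, and the source deduces equation 2 from the finer estimates $R=\Theta(\delta^2)$ and $|r|=\Theta(|\delta|^p)$. Here $p=1$, except that $p=2$ in the limit $Lg/\lambda^2\to0$ with $\lambda>0$. (This case is a limit, as in the source's Appendix P.5, because $g=0<\lambda$ leaves $\delta$ undefined.)

Theorem 3.2 gives all of these estimates as $\delta\to0$. Part (iii) is the estimate for $R$. Part (iv) gives $r\sim12w\delta$, and its polynomial becomes $-\delta^2$ in the exceptional limit, where $w\to0$. Appendix B shows that the upper bounds in equation 2 hold for every step with $M(z)\le0$, while the lower bounds can only be local.

**Remark 1.** *Both constants in (iii) are attained: 1 at $z=0$, and 4 at $z=3s/2$ when $g=0>\lambda$. Our exact coefficients differ from those in the source's Appendix P.5, which expands $((1+\delta)^3-1)/\delta$ as $\delta^2+2\delta+3$ rather than $\delta^2+3\delta+3$.*

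## 4 CONCLUSION

Eigenspace Lipschitz continuity forces a loss with bounded Hessian to be separable. The analysis of ELMO thereby reduces to one-variable calculus, and its guarantees hold with the Lipschitz parameters that appear in the assumption.

## REFERENCES

Anonymous. Optimizer selection based on function-proxy fidelity. Submitted to ICLR 2027, 2026.

Sheldon Axler, Paul Bourdon, and Wade Ramey. *Harmonic Function Theory*. Springer, 2nd edition, 2001.

Yair Carmon and John C. Duchi. Gradient descent efficiently finds the cubic-regularized non-convex Newton step. arXiv:1612.00547, 2016.

Andreas Griewank. The modification of Newton's method for unconstrained optimization by bounding cubic terms. Technical report, University of Cambridge, 1981.

J. M. Martínez and M. Raydan. Separable cubic modeling and a trust-region strategy for unconstrained minimization with impact in global optimization. *Journal of Global Optimization*, 2015. doi: 10.1007/s10898-015-0278-3.

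J. M. Martínez and M. Raydan. Cubic-regularization counterpart of a variable-norm trust-region method for unconstrained minimization. *Journal of Global Optimization*, 2017. doi: 10.1007/s10898-016-0475-8.

Edward Nelson. A proof of Liouville's theorem. *Proceedings of the American Mathematical Society*, 12:995, 1961.

Yurii Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108(1):177–205, 2006.

Guohuan Qiu, Jin Yan, Xingchen Zhou, and Ruixuan Zhu. Rigidity for semiconvex entire solutions of Hessian quotient equations. arXiv:2611.31992, 2026.

Aditya Ranganath, Mukesh Singhal, and Roummel Marcia. Symmetric rank-one quasi-Newton methods for deep learning using cubic regularization. arXiv:2502.12298, 2025.

## A PROOFS

### A.1 PRELIMINARIES

We use one textbook fact, and no result from the source.

**Fact 1** (Liouville; Nelson, 1961; Axler et al., 2001, Chapters 1–2)**.** *Call $h\in C^2(\mathbb R^n)$ harmonic if $\operatorname{tr}\nabla^2h=0$. A harmonic function is infinitely differentiable, so its partial derivatives are harmonic. A bounded harmonic function on $\mathbb R^n$ is constant.*

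### A.2 LEMMA 3.1: SEPARABILITY

*Proof.* Fix $i$, and let $\mu_i(x)$ be the $i$-th smallest eigenvalue of $\nabla^2F(x)$. By equation 1, every point $y$ lies on a hyperplane $\Pi_y$ on which $\mu_i$ is constant, and $\Pi_0=\{x_i=0\}$.

We claim that $\mu_i$ is constant on every slice $\{x_i=c\}$. This is clear if $\mu_i=\mu_i(0)$ throughout the slice. Otherwise, the slice contains a point $y$ with $\mu_i(y)\ne\mu_i(0)$. Then $\Pi_y$ is disjoint from $\Pi_0$, hence parallel to it, hence equal to the slice. This proves the claim.

Thus $\mu_i(x)=\ell_i(x_i)$ for some function $\ell_i$. By equation 1, $\ell_i$ is continuous and $|\ell_i(z)-\lambda_i|\le L_i|z|$. Define $F_i$ by $F_i''=\ell_i$, $F_i(0)=0$ and $F_i'(0)=-g_i$, and put $h(x)=F(x)-\sum_iF_i(x_i)$. Since the trace is the sum of the eigenvalues,

$$\operatorname{tr}\nabla^2h(x)=\sum_i\mu_i(x)-\sum_i\ell_i(x_i)=0 .$$

The entries of $\nabla^2h$ are therefore harmonic. They are bounded by $2L_\sigma$, so they are constant by Fact 1. As $h$, $\nabla h$ and $\nabla^2h$ all vanish at the origin, $h\equiv0$. □

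### A.3 THEOREM 3.2: MINMAX OPTIMALITY AND REGRET

*Proof.* **(i)** Lemma 3.1 gives $m_i''\le F_i''\le M_i''$. So $M_i-F_i$ and $F_i-m_i$ are convex, with value and slope zero at the origin, and are therefore nonnegative. Sum over $i$.

**(ii)** Drop the index. By its definition, $s$ solves $\lambda s+Ls^2/2=g$. If $s=0$, then $g=0\le\lambda$, so $M\ge0=M(s)=m(s)$ and we are done.

Otherwise, put $a=gs/2\ge0$ and $b=Ls^3/12>0$, so that $\lambda s^2/2=a-3b$. Substituting $z=us$ gives, for all $u\in\mathbb R$,

$$\begin{aligned}-M(us)&=a(2u-u^2)+b(3u^2-2|u|^3),\\ -m(us)&=a(2u-u^2)+b(3u^2+2|u|^3).\end{aligned} \tag{3}$$

In particular, $-M(s)=a+b$ and $-m(s)=a+5b$, which gives the factor 5. The step $s$ is a minimizer because

$$M(us)-M(s)=a(u-1)^2+b(|u|-1)^2(2|u|+1)\ge0. \tag{4}$$

**(iii)** For $u=1+\delta\ge0$, equation 4 reads

$$R=\delta^2\Big(1+\frac{2ub}{a+b}\Big).$$

This is at least $\delta^2$, and it is at most $4\delta^2$ when $|\delta|\le\frac12$. When $|\delta|>\frac12$, the hypothesis $M(z)\le0$ gives $R\le1<4\delta^2$.

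**(iv)** Note that $w=b/(a+5b)$. For $u=1+\delta\ge0$, the second line of equation 3 gives

$$r=\frac{-a\delta^2+b(3u^2+2u^3-5)}{a+5b}=-(1-5w)\delta^2+w(12\delta+9\delta^2+2\delta^3),$$

which is the stated polynomial. If $\lambda>0$, then $0<s\le g/\lambda$, so $w\le Ls^2/(6g)\le Lg/(6\lambda^2)$. □

## B LIMITATIONS AND FUTURE WORK

**Range of the regret estimates** The upper bounds in equation 2 hold for every step with $M(z)\le0$. Indeed, $|M(z)|\le|M(s)|$ by (ii). Also, equation 3 forces $|u|\le2$, whence $|m(z)|\le a+28b\le6|m(s)|$.

The lower bounds cannot be extended to all such steps:

- At $z=0$ both envelopes vanish, so the lower bounds in equation 2 fail.
- For $g=68$, $\lambda=62$ and $L=12$, we have $s=1$, $M(3/2)<0$ and $m(3/2)=m(1)=-39$. Thus $r=0$ at $\delta=\frac12$.
- For $g=0>\lambda$, the step $z=-s$ has $R=0$, so the condition $z\ge0$ in (iii) is needed. When $g>0$, equation 4 still gives $R\ge\frac a{a+b}\delta^2$ for all $z$.

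**Choice of adversary** As in the source's derivation, optimality is measured against the cubic envelope. It can fail if the adversary must itself satisfy Assumptions 1 and 2 globally.

For example, take $n=2$, $\lambda_1=\lambda_2=1$ and $(g_1,g_2)=(1,0)$. The ordering of the eigenvalues forces $\ell_1(z)\le\ell_2(0)=1$, so Newton's step $(1,0)$ lowers every such loss by at least $\frac12$. ELMO has $s_1<1$ and achieves strictly less on the admissible loss $-x_1+\|x\|_2^2/2$. The source's qualification "up to third order" is therefore necessary.

**Strength of the assumption** Assumptions 1 and 2 admit nonquadratic losses, such as $\sum_if_i(x_i)$ with each $f_i''$ bounded and Lipschitz and $\sup f_i''\le\inf f_{i+1}''$. However, Lemma 3.1 shows that they are far stronger than a Lipschitz Hessian, contrary to the source's Remark 1. For $n\ge2$ they exclude even $e^{-\|x\|_2^2}$.

Parts (ii)–(iv) do not depend on this rigidity, since their proofs work for any positive $L_i$. For a loss that merely has an $L_H$-Lipschitz Hessian, part (i) holds with $L_i=\sqrt n\,L_H$. This follows from the standard Taylor remainder bound $L_H\|x\|_2^3/6$ and Hölder's inequality $\|x\|_2^3\le\sqrt n\sum_i|x_i|^3$. It would be useful to find a per-eigenspace condition that allows nonseparable losses and keeps dimension-free constants.

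**Scope** The source's stochastic analysis of its second algorithm, AMOS, rests on a separate set of assumptions and is not treated here.
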